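# Data-dependent tuning of χ²-confidence sets in high-dimensional regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the χ²-confidence sets of van de Geer and Stucky for a group of $q$ coefficients in a Gaussian linear model. They depend on the tuning parameter $\lambda$ of a multivariate square-root Lasso, and it was left open whether $\lambda$ may be chosen after seeing the response. We show that without conditions on the design this fails already for $q=2$. There are designs with $p=O(n)$ where, at $\beta^0=0$, every fixed $\lambda$ in an arbitrarily narrow window gives a valid set of almost the same parametric size, yet the maximum of the χ²-statistic over the window is almost $n$. The residual matrices in such designs are very ill-conditioned, and we determine the cost of tuning in terms of their conditioning. Let their mean singular value be at most $\kappa$ times the smallest, and let $\log\lambda$ range over an interval of length $T$. For $q\ge2$, $\kappa\ge2$ and large $\kappa T$, the worst-case critical value exceeds $q$ by an amount of exact order $\sqrt{q\log(\kappa T)}+\log(\kappa T)$. For Gaussian designs with eigenvalues in $[1/K,K]$ it is of order $\log K$, when $q\ge2$ is fixed, $K$ is large, and $\lambda\to0$ is at least a $K$-dependent multiple of $\sqrt{\log p/n}$.

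## 1 Introduction

Let $Y=X\beta^0+\epsilon$, where $X$ is an $n\times p$ design and $\epsilon\sim\mathcal N_n(0,\sigma_0^2I)$. The parameter of interest is $\beta_J^0$, for a given set $J$ of $q$ indices. Van de Geer and Stucky (2015) regress $X_J$ on the other columns, using nuclear norm loss and an $\ell_1$-penalty with tuning parameter $\lambda$. From the residuals they obtain a statistic which is $\chi^2_q$ up to a remainder. The bound on the remainder holds for every $\lambda$ and needs no sparsity of the design.

This freedom invites one to try several values of $\lambda$. In their discussion the authors suggest following the path in $\lambda$ until a prescribed number of variables is significant, and they note that no theory supports such a data-dependent choice. We determine how far their theorem extends to a $\lambda$ that depends on $Y$.

The de-sparsifying method goes back to Zhang and Zhang (2014) and van de Geer et al. (2014). Groups are treated further in Mitra and Zhang (2016) and Stucky and van de Geer (2018). For one coefficient, Armstrong et al. (2020) choose the penalty by trading off bias against variance. The multivariate square-root Lasso as an estimator is studied in Massias et al. (2020) and Molstad (2022).

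Our criterion is simultaneous coverage, as in two earlier papers. Berk et al. (2013) protect against arbitrary selection among submodels, and find designs for which this costs a constant fraction of Scheffé's radius. Armstrong and Kolesár (2018) protect against arbitrary selection of a bandwidth, which costs only an iterated logarithm. As $\lambda$ is a single smoothing parameter, one might expect the second behaviour here. For groups we find the first.

Our main result is Theorem 1. For $q=2$ and $p=O(n)$, tuning within an arbitrarily narrow window can raise the statistic to almost $n$, the Scheffé bound. Paths with exponentially many pieces are known for the Lasso (Mairal and Yu, 2012) and for support vector machines (Gärtner et al., 2012). A large number of pieces does not by itself harm coverage: for $q=1$, Theorem 2 shows that a narrow window is harmless for every design. We need a path that moves far enough to approximate a typical noise vector in $\mathbb R^n$. To our knowledge the cost of tuning these group statistics has not been studied before.

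Section 4 shows that the cost is governed by an observable condition number $\kappa$. In the worst case, a range of length $T$ for $\log\lambda$ acts like about $\kappa T$ separate tests (Theorems 2 and 3). Section 5 shows that the effect persists for Gaussian designs with bounded eigenvalues. A discussion is given in Section 6 and the proofs in Section 7.

### 1.1 Notation

For $v\in\mathbb R^n$ we put $\|v\|_n^2:=v^Tv/n$. A design is *normalized* if $\|X_l\|_n=1$ for all $l$. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms, and $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm nuclear}$ have their usual meaning. We write $\langle A,B\rangle:={\rm trace}(A^TB)$, $A_j$ for the $j$-th column, and $s_{\min}(A)$ for the smallest singular value. The $e_j$ are standard unit vectors, and $\xi$ is a standard normal vector independent of $X$.

## 2 The multivariate square-root Lasso along its path

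### 2.1 The scores

The multivariate square-root Lasso is
$$\hat\Gamma_\lambda\in\arg\min_\Gamma\Big\{\|X_J-X_{-J}\Gamma\|_{\rm nuclear}/\sqrt n+\lambda\|\Gamma\|_1\Big\}.\tag{1}$$
We call $\lambda>0$ *admissible* if some minimizer has a residual matrix of rank $q$, as van de Geer and Stucky assume. We fix such a minimizer and write
$$X_J-X_{-J}\hat\Gamma_\lambda=\sqrt n\,U_\lambda H_\lambda,\qquad U_\lambda^TU_\lambda=I,\quad H_\lambda\ \text{positive definite}.$$
The columns of $U_\lambda$ are the *scores*. In their notation, $\hat T_J=H_\lambda^2$ and the normalization matrix is $M_\lambda=U_\lambda^TX_J$. Define
$$\tau_\lambda:={\rm trace}(H_\lambda),\qquad \kappa_\lambda:=\frac{\tau_\lambda/q}{s_{\min}(H_\lambda)}.$$

**Lemma 1.** (i) *A matrix $\Gamma$ with residual $\sqrt nUH$ of the above form solves (1) if and only if*
$$\|X_{-J}^TU\|_\infty\le\sqrt n\lambda,\qquad \langle X_{-J}^TU,\Gamma\rangle=\sqrt n\lambda\|\Gamma\|_1.$$
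*In that case $U$ maximizes $\langle W,X_J\rangle$ subject to $\|W\|_{\rm op}\le1$ and $\|X_{-J}^TW\|_\infty\le\sqrt n\lambda$.*

(ii) *For admissible $\lambda<\lambda'$ we have $\tau_\lambda\le\tau_{\lambda'}$ and*
$$\|U_\lambda-U_{\lambda'}\|_F^2\le 2q\,\kappa_{\lambda'}\Big(1-\frac{\lambda}{\lambda'}\Big)\Big(1-\frac{\tau_\lambda}{\tau_{\lambda'}}\Big).$$
*Moreover, $U_\lambda$ does not depend on which minimizer with full-rank residual is used.*

### 2.2 The radius needed after tuning

Let $\hat\beta$ be the square-root Lasso of $Y$ on $X$ (Belloni et al., 2011) with tuning parameter $\lambda_0$, and let $\hat\sigma:=\|Y-X\hat\beta\|_n$. The confidence set of radius $r$ consists of the $b$ with
$$Q_\lambda(b):=\|U_\lambda^T(Y-X_Jb-X_{-J}\hat\beta_{-J})\|_2^2/\hat\sigma^2\le r^2.$$
When $M_\lambda$ is invertible, $Q_\lambda(b)=\|M_\lambda(\hat b_\lambda-b)\|_2^2/\hat\sigma^2$, with $\hat b_\lambda$ the de-sparsified estimator. By Lemma 1(i), for all admissible $\lambda$ at once,
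$$\Big|\hat\sigma\,Q_\lambda^{1/2}(\beta_J^0)-\|U_\lambda^T\epsilon\|_2\Big|\le\sqrt{qn}\,\lambda\|\hat\beta_{-J}-\beta^0_{-J}\|_1.\tag{2}$$
This is the remainder bound of van de Geer and Stucky. It is unaffected by a data-dependent choice of $\lambda$. What is affected is the law of the Gaussian term.

**Definition 1.** For a set $\Lambda$ of admissible values let $S(X,\Lambda):=\sup_{\lambda\in\Lambda}\|U_\lambda^T\xi\|_2$. For $0<\alpha<1$, let $r_\alpha(X,\Lambda)$ be its $(1-\alpha)$-quantile given $X$.

Up to the remainder in (2) and the estimation of $\sigma_0$, this radius protects against every choice $\hat\lambda\in\Lambda$. It is also needed. Suppose $\beta^0=0$ and $\lambda_0\ge\max_l\|X_l\|_n\sqrt{3\log p/n}$. The spherical cap bound $\mathbb P(|\xi_1|\ge t\|\xi\|_2)\le2e^{-nt^2/2}$ gives $\|X^T\epsilon\|_\infty<n\lambda_0\|\epsilon\|_n$ with probability at least $1-2p^{-1/2}$. On that event $\hat\beta=0$, and
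$$Q_\lambda(\beta_J^0)=n\|U_\lambda^T\epsilon\|_2^2/\|\epsilon\|_2^2\quad\text{for all admissible }\lambda.\tag{3}$$

## 3 Tuning for a pair of coefficients

### 3.1 The construction

All our examples come from one device. It lets us prescribe a separate polyhedron for each score.

**Definition 2.** A *scheme* in $\mathbb R^m$ consists of vectors $h_1,\dots,h_q$ and polyhedra $F_1,\dots,F_q$, each given by a finite list of inequalities $b^Tv\le d$. Let $V$ be an $m\times q$ matrix and $G$ a positive definite $q\times q$ matrix. The pair $(V,G)$ is *stationary at radius $\rho>0$* if $V^TV=\rho^2I$ and, for each $j$,
$$V_j\in F_j,\qquad h_j-(VG)_j=\sum_b\nu_b\,b .$$
Here $\nu_b\ge0$, and the sum runs over the inequalities of $F_j$ that are active at $V_j$.

**Lemma 2.** *Let $q\ge2$ and $\rho_0\ge2$. Take a scheme in $\mathbb R^m$ with $L$ inequalities in all, and stationary pairs $(V^\rho,G^\rho)$ for $\rho$ in some set. Suppose $B$ bounds $\rho_0$ and all of $\rho$, $\|h_j\|_2$, $\|G^\rho\|_{\rm op}$, $\|b\|_2$, $|d|$ and $\sum_b\nu_b$. Let $0<\eta\le1/(3qB^3)$.*

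*Then there is a normalized design with $n=q+m+1$, $p\le4q^2+2L$ and $J=\{1,\dots,q\}$, such that $\|X_j/\sqrt n-e_j\|_2\le2\eta B$ for $j\in J$, and each $\lambda=(\rho_0^2+\rho^2)^{-1/2}$ is admissible with*
$$U_\lambda=\lambda\begin{pmatrix}\rho_0I\\V^\rho\\0\end{pmatrix},\qquad H_\lambda=\eta G^\rho/\lambda.$$

Repeating columns of $X_{-J}$ gives any larger $p$.

The second ingredient is a parametric linear program of linear size whose solutions approximate a typical Gaussian direction. It is a deformed product in the spirit of Goldfarb (1994) and Amenta and Ziegler (1999).

**Lemma 3.** *Let $0<\gamma<1$. For all large $m$ there are*

- *a polytope $P$ in the unit ball of $\mathbb R^m$, given by at most $C_\gamma m$ inequalities,*
- *a linear function $\ell$ that is not constant on $P$, a vector $\psi$, and a finite set $\mathcal W\subset P$,*

*with the following properties. Each $w\in\mathcal W$ is the unique maximizer of $\psi^Tw'$ over $\{w'\in P:\ell(w')=\ell(w)\}$, and*
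$$\mathbb P\Big(\max_{w\in\mathcal W}w^T\xi\ge(1-\gamma)\sqrt m\Big)\to1\qquad(m\to\infty).$$

### 3.2 The main result

**Theorem 1.** *Let $0<\delta<\theta<1$. There is a constant $C$, depending only on $\delta$, with the following property. Let $n\ge C$, $p\ge Cn$ and $\Lambda=[\lambda_-,\lambda_+]$, where*
$$(1-\delta/4)\lambda_+\le\lambda_-<\lambda_+\le\theta/2 .$$
*Then there is a normalized $n\times p$ design with $J=\{1,2\}$ such that*

(a) *every $\lambda\in\Lambda$ is admissible and satisfies $\|M_\lambda/\sqrt n-\theta I\|_{\rm op}\le\delta$;*

(b) *$S^2(X,\Lambda)\ge(1-\theta^2-\delta)n$ with probability tending to one as $n\to\infty$, uniformly in $p$ and $\Lambda$.*

The statistic in (3) never exceeds $n$. For small $\theta$ and $\delta$, tuning therefore does almost the largest possible damage.

**Asymptotics.** Take $p\asymp n$, $\lambda_+\asymp\sqrt{\log p/n}$, $\beta^0=0$ and $\lambda_0$ as in (3), and let $\theta^2+\delta<1$. The ratio $\lambda_+/\lambda_-$ may tend to one arbitrarily fast. For each fixed $\lambda\in\Lambda$ the statistic is asymptotically $\chi_2^2$. By (a), for small $\delta$ all the confidence sets are nearly discs of the same radius, of order $\sigma_0/\sqrt n$.

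By (b), however, their centres $\hat b_\lambda$ move a distance of order $\sigma_0$. With probability tending to one, a search for a $\lambda$ at which $J$ is significant succeeds, even at level $e^{-cn}$ for a small $c>0$. A Bonferroni correction over all $p$ variables does not prevent this.

## 4 The cost of tuning in terms of a condition number

### 4.1 An upper bound

**Theorem 2.** *Let $X$ be any design and $q\ge1$. Let $\Lambda$ be a set of admissible values with $\kappa_\lambda\le\kappa$. Suppose that $\{\log\lambda:\lambda\in\Lambda\}$ or $\{\log\tau_\lambda:\lambda\in\Lambda\}$ lies in an interval of length $T$. Then, for a universal constant $C_0$,*
$$\mathbb E\sup_{\lambda,\lambda'\in\Lambda}\Big|\|U_\lambda^T\xi\|_2^2-\|U_{\lambda'}^T\xi\|_2^2\Big|\le C_0\sqrt{q\kappa T},\tag{4}$$
$$r_\alpha(X,\Lambda)\le\sqrt q+\sqrt{2\log\frac{1+\kappa T}{\alpha}}+C_0.\tag{5}$$

The proof applies to any convex penalty, including the structured norms considered by van de Geer and Stucky.

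For $q=1$ we have $\kappa_\lambda=1$. Then (4) says that a narrow window is harmless, and (5) has the iterated logarithm familiar from bandwidth selection. For groups, (5) shows that the design in Theorem 1 must have $\kappa T$ exponentially large in $n$ when $\theta^2+\delta<1$.

### 4.2 The bound is sharp for groups

Let $r^*_\alpha(q,\kappa,T)$ be the supremum of $r_\alpha(X,\Lambda)$ over normalized designs of any dimensions with $|J|=q$, and over finite admissible sets $\Lambda$ with $\kappa_\lambda\le\kappa$ and $\log(\max\Lambda/\min\Lambda)\le T$.

**Theorem 3.** *There are universal constants $0<c_1<c_2$ and a constant $N_\alpha$ depending only on $\alpha$ such that, for all $q\ge2$, $\kappa\ge2$ and $\kappa T\ge N_\alpha$,*
$$c_1\le\frac{r^*_\alpha(q,\kappa,T)^2-q}{\sqrt{q\log(\kappa T)}+\log(\kappa T)}\le c_2.$$
*For fixed $q\ge2$ and $\alpha$, as $\kappa T\to\infty$ with $\kappa\ge2$,*
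$$r^*_\alpha(q,\kappa,T)^2=(2+o(1))\log(\kappa T).$$

In the example, half of the scores (rounded down) are almost completely renewed each time $\log\lambda$ moves by about $1/\kappa$.

## 5 Gaussian designs with bounded eigenvalues

Let now the rows of $X$ be independent $\mathcal N_p(0,\Sigma)$ vectors, independent of $\epsilon$. Assume that the eigenvalues of $\Sigma$ lie in $[1/K,K]$.

**Theorem 4.** *Fix $q$, $\alpha$ and $0<\delta\le1$. There are constants $C_q$ and $K_0=K_0(q,\alpha,\delta)$ such that the following holds for each fixed $K\ge K_0$. Let $n\to\infty$ with $p\ge n$, and let $\lambda_-\to0$ with $\lambda_-\ge C_qK^{3/2}\sqrt{\log p/n}$.*

(a) *For every such sequence of matrices $\Sigma$, with probability tending to one all $\lambda\ge\lambda_-$ are admissible and*
$$r_\alpha^2\big(X,[\lambda_-,\infty)\big)\le3\log K.$$

(b) *If $q\ge2$, there is such a sequence for which, with probability tending to one,*
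$$r_\alpha^2\big(X,[\lambda_-,(1+\delta)\lambda_-]\big)\ge\tfrac1{25}\log K.$$

Thus, in the worst case, a narrow window costs the same order as the whole path. The proof of (a) gives $3\log\log K$ for $q=1$, so passing from one coefficient to two increases the cost exponentially.

## 6 Discussion

For groups, the χ²-theorem of van de Geer and Stucky has no design-free extension to a data-dependent $\lambda$. The reason is the orthogonality of the scores, which the nuclear norm enforces. A direction with a large residual moves slowly with $\lambda$. A direction with a small residual has to remain orthogonal to it, and may have to move far in order to do so.

Our lower bounds concern rules that use $Y$ and may search for significance. A rule that uses only $X$ is covered by the original theorem. If $Y$ is used, one can restrict the search to values with moderate $\kappa_\lambda$, which is computable from $X$, and simulate $r_\alpha(X,\Lambda)$. One can also fix a finite grid and apply a Bonferroni correction. By Theorem 3, a grid with spacing $1/\kappa$ in $\log\lambda$ then needs, in the worst case, the same order of correction as the continuum.

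The constants $3$ and $1/25$ in Theorem 4 are not sharp, and we do not know the right one.

## 7 Proofs

### 7.1 Proof for the path in Section 2

**Proof of Lemma 1.** At a matrix $\sqrt nUH$ of full column rank, the nuclear norm is differentiable with gradient $U$. So optimality means $X_{-J}^TU/\sqrt n\in\lambda\,\partial\|\Gamma\|_1$, which is the stated condition. For feasible $W$,
$$\langle W,X_J\rangle/\sqrt n=\langle W,UH\rangle+\langle X_{-J}^TW,\Gamma\rangle/\sqrt n\le{\rm trace}(H)+\lambda\|\Gamma\|_1,$$
with equality at $W=U$. This proves (i).

For (ii), let $\omega:=\lambda/\lambda'\le1$, and use primes for a solution at $\lambda'$. We have $X_{-J}(\Gamma-\Gamma')=\sqrt n(U'H'-UH)$. Monotonicity of the subdifferential of the penalty therefore gives
$$\langle U-\omega U',\,U'H'-UH\rangle\ge0.$$
Since $\langle U',UH\rangle\le\tau$, it follows that $\langle U,U'H'\rangle\ge\omega\tau'+(1-\omega)\tau$. Hence
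$$s_{\min}(H')\|U-U'\|_F^2\le\|(U-U')H'^{1/2}\|_F^2=2\tau'-2\langle U,U'H'\rangle\le2(1-\omega)(\tau'-\tau).$$
For $\omega<1$ this gives both inequalities, and for $\omega=1$ it gives uniqueness. ∎

### 7.2 Proofs for the construction and the main result in Section 3

**Proof of Lemma 2.** We first work in $\mathbb R^q\times\mathbb R^m$. Put $t:=1/(4B^2)$ and
$$x_j:=\Big(\sqrt{1-\eta^2\|h_j\|_2^2}\;e_j,\ \eta h_j\Big).$$
This is a unit vector within distance $2\eta B$ of $(e_j,0)$. We use two kinds of nuisance vectors:
$$a_{j,l}^\pm:=\big((e_j\pm e_l)/\rho_0,\ 0\big)\quad(j\ne l),\qquad a_{j,b}:=\big((1-td)e_j/\rho_0,\ tb\big),$$
with one $a_{j,b}$ for each inequality $b^Tv\le d$ of $F_j$. All have norm less than one.

Fix a stationary pair, and let $\tilde V$ have columns $\tilde V_j:=(\rho_0e_j,V_j)$. The inner products of $a^\pm_{j,l}$ with these columns are $0$ or $\pm1$, and the one with $\tilde V_j$ equals $1$. Moreover
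$$a_{j,b}^T\tilde V_j=1+t(b^TV_j-d)\in[1/2,1],\qquad|a_{j,b}^T\tilde V_l|\le1/4\quad(l\ne j).$$
The first of these equals $1$ for active inequalities.

By stationarity,
$$x_j-\eta(\tilde VG)_j-\frac\eta t\sum_b\nu_b\,a_{j,b}=(y,0)$$
for some $y\in\mathbb R^q$, and
$$\|y-e_j\|_1\le\eta^2B^2+\eta\sqrt qB^2+\tfrac94\eta B^3\le3q\eta B^3\le1.$$
Thus $y_j\ge\sum_{l\ne j}|y_l|$, so $(y,0)$ is a non-negative combination of the $a^\pm_{j,l}$. Altogether, $x_j-\eta(\tilde VG)_j$ is a non-negative combination of nuisance vectors $a$ with $a^T\tilde V_j=1$.

Now add one coordinate. Replace each $a$ by the two unit vectors $(a,\pm\sqrt{1-\|a\|_2^2})$, whose average is $(a,0)$, and extend $x_j$ and $\tilde V_j$ by a zero. Multiply the $x_j$ and the nuisance vectors by $\sqrt n$ to obtain $X$. The conditions of Lemma 1(i) hold with $U=\lambda\tilde V$, $H=\eta G/\lambda$, and $\Gamma$ the matrix of non-negative coefficients just found. ∎

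**Proof of Lemma 3.** Choose $k$ with $\sqrt{(k-1)/(k+2)}\ge1-\gamma/4$. Let $z_1,\dots,z_N$ be a $\gamma/4$-net of the unit sphere in $\mathbb R^k$. Take knots $0=u_1<\dots<u_{2N}=1$. Let $g:[0,1]\to\mathbb R^k\times[0,1]$ be linear between knots, with
$$g(u_{2i-1})=(z_i,0),\qquad g(u_{2i})=(z_i,1).$$
Define
$$\Pi:={\rm conv}\{(u_i,g(u_i),-u_i^2):i\le2N\}\subset\mathbb R^{k+3}.$$
Among the points of $\Pi$ with first coordinate $u$, exactly one has the largest last coordinate, and its middle part is $g(u)$. Indeed, by strict concavity of $-u^2$, such a point is a combination of the two adjacent knots only.

Let $D:=\lfloor(m-1)/(k+2)\rfloor$. Let $P_0$ consist of all $\big(t_0,(x_l,t_l,y_l)_{l=1}^D\big)$ such that
$$(t_{l-1},x_l,t_l,y_l)\in\Pi\quad\text{for all }l.$$
It is described by $O_\gamma(m)$ inequalities. For fixed $t_0\in[0,1]$, the lexicographic maximizer of $(y_1,\dots,y_D)$ is unique and satisfies $(x_l,t_l)=g(t_{l-1})$ for all $l$.

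On $[u_{2i-1},u_{2i}]$ the first part of $g$ equals $z_i$, and the second part takes every value in $[0,1]$. Working backwards from $t_D=0$, we can therefore choose $t_0$ so that $(x_1,\dots,x_D)$ is any prescribed sequence of net points. Let $\mathcal W$ contain one such maximizer for each sequence.

There are finitely many slices involved, each with finitely many vertices. So for one small $\mu>0$, every point of $\mathcal W$ is the unique maximizer of $\sum_l\mu^ly_l$ on its slice. This gives $\psi$, and $\ell$ is the coordinate $t_0$.

Finally, multiply the $x_l$ by $(1-\gamma/4)/\sqrt D$. Scale the other coordinates so that their total norm is at most $1/m$, and append zero coordinates to reach dimension $m$. Transform $\psi$, $\ell$ and $\mathcal W$ accordingly. The resulting polytope $P$ lies in the unit ball for large $m$. With $\xi_{(l)}\in\mathbb R^k$ the block of $\xi$ corresponding to $x_l$,
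$$\max_{w\in\mathcal W}w^T\xi\ge(1-\gamma/4)^2D^{-1/2}\sum_{l=1}^D\|\xi_{(l)}\|_2-\|\xi\|_2/m.$$
Since $\mathbb E\|\xi_{(l)}\|_2\ge\sqrt{k-1}$ and $(1-\gamma/4)^3>1-\gamma$, the law of large numbers completes the proof. ∎

**Proof of Theorem 1.** Put $\gamma:=\delta/20$, $m:=n-6$ and $\rho_0:=\theta/\lambda_+\ge2$. As $\lambda$ runs through $\Lambda$, the radius $\rho=(\lambda^{-2}-\rho_0^2)^{1/2}$ runs through an interval $[\rho_-,\rho_+]$ with $\rho_-=\sqrt{1-\theta^2}/\lambda_+$. Let
$$y_0:=\rho_-/2,\qquad s(\rho):=(\rho^2-y_0^2)^{1/2}.$$
Take $P$ and $\mathcal W$ from Lemma 3 and scale them by $(1-\gamma)\rho_-$. Change $\ell$ affinely so that it maps $P$ onto $[s(\rho_-),s(\rho_+)]$.

*The scheme.* In $\mathbb R^3\times\mathbb R^m$ define
$$F_1:=\{(s,y_0,0,0):s\in\mathbb R\},\qquad F_2:=\{(-\gamma y_0,\gamma\ell(w),z,w):z\in\mathbb R,\ w\in P\},$$
$$h_1:=(1,0,0,0),\qquad h_2:=\mu_2(0,0,\mu_1,\psi).$$
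The constants $\mu_1,\mu_2>0$ are chosen below. The scheme has $O_\delta(n)$ inequalities.

*The stationary pairs.* The function
$$z(\rho,w):=\big((1-\gamma^2)\rho^2-\|w\|_2^2\big)^{1/2}$$
is bounded away from zero on $[\rho_-,\rho_+]\times P$. Let $w_\rho$ maximize $\psi^Tw+\mu_1z(\rho,w)$ over $\{w\in P:\ell(w)=s(\rho)\}$.

For $w\in\mathcal W$, let $\rho(w)$ solve $s(\rho)=\ell(w)$. By the uniqueness in Lemma 3, $w_{\rho(w)}\to w$ as $\mu_1\downarrow0$. Fix $\mu_1$ such that
$$\lambda_+\|w_{\rho(w)}-w\|_2\le1/m\quad\text{for all }w\in\mathcal W.$$

Now fix $\rho$ and abbreviate $s=s(\rho)$, $w=w_\rho$, $z=z(\rho,w_\rho)$. The first-order condition provides $\nu\in\mathbb R$ with
$$(\psi-\mu_1w/z)^T(w'-w)\le\nu\,(\ell(w')-\ell(w))\quad\text{for all }w'\in P.\tag{6}$$
By Carathéodory's theorem, the multipliers can be supported on linearly independent vectors from a fixed finite list. So $\nu$ can be taken bounded, uniformly in $\rho$. Set
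$$V_1:=(s,y_0,0,0),\qquad V_2:=(-\gamma y_0,\gamma s,z,w),$$
$$G_{22}:=\frac{\mu_2\mu_1}z,\qquad G_{12}=G_{21}:=\frac{\mu_2\nu/\gamma-\gamma sG_{22}}{y_0},\qquad G_{11}:=\frac{1+\gamma y_0G_{12}}s.$$
Then $V_j\in F_j$ and $V^TV=\rho^2I$.

The first coordinate of $h_1-(VG)_1$ vanishes, so this vector is normal to $F_1$. The last three blocks of $h_2-(VG)_2$ are
$$-\mu_2\nu/\gamma,\qquad0,\qquad\mu_2(\psi-\mu_1w/z).$$
By (6), this vector lies in the normal cone of $F_2$ at $V_2$. Uniformly in $\rho$, as $\mu_2\downarrow0$,
$$G_{11}=1/s+O(\mu_2),\qquad\det G=\mu_2\mu_1/(sz)+O(\mu_2^2).$$
Thus for one small $\mu_2$ all the pairs are stationary. Their multipliers are uniformly bounded, again by Carathéodory's theorem.

*The design.* Apply Lemma 2 with $\eta$ so small that $2\sqrt2\,\eta B\le\delta/2$. The design has $m+6=n$ rows and $O_\delta(n)$ columns, and every $\lambda\in\Lambda$ is admissible. We have
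$$\|M_\lambda/\sqrt n-\lambda\rho_0I\|_{\rm op}\le\delta/2,\qquad|\lambda\rho_0-\theta|\le\delta/4,$$
which proves (a).

The second score equals $\lambda w_\rho$ on one block of $m$ coordinates. Its remaining part has norm at most one and lies in a fixed space of dimension four. Since $\lambda\rho_-\ge(1-\delta/4)\sqrt{1-\theta^2}$, Lemma 3 gives, with probability tending to one,
$$S(X,\Lambda)\ge(1-\delta/4)(1-\gamma)^2\sqrt{(1-\theta^2)m}-O_{\mathbb P}(1).$$
The square of the leading term is at least $(1-\theta^2-0.7\delta)m$. This proves (b). ∎

### 7.3 Proofs for the condition number bounds in Section 4

**Proof of Theorem 2.** By separability we may take $\Lambda$ finite. Let $\phi(\lambda)$ be $\log\lambda$ or $\log\tau_\lambda$, as in the assumption. Lemma 1 gives
$$\|U_\lambda-U_{\lambda'}\|_F^2\le2q\kappa|\phi(\lambda)-\phi(\lambda')|.$$
The increment in (4) is a centred Gaussian quadratic form. Its matrix has Frobenius norm at most $2\|U_\lambda-U_{\lambda'}\|_F$. So its variance is at most $16q\kappa|\phi(\lambda)-\phi(\lambda')|$, and its fourth moment is at most $15$ times the squared variance.

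At level $l$, split the range of $\phi$ into $2^l$ equal intervals. Pick a point of $\Lambda$ in each non-empty one, and link it to the point picked in the parent interval. The expected largest increment at level $l$ is at most
$$\big(2^l\cdot15\,(32q\kappa T2^{-l})^2\big)^{1/4}\le C\sqrt{q\kappa T}\,2^{-l/4}.$$
Summing over $l$ gives (4).

Next, split the range of $\phi$ into at most $1+\kappa T$ intervals of length at most $1/\kappa$. On each, (4) shows that $\sup\|U_\lambda^T\xi\|_2$ has expectation at most
$$(q+C_0\sqrt q)^{1/2}\le\sqrt q+C_0.$$
This supremum is a 1-Lipschitz function of $\xi$. Gaussian concentration and a union bound give (5). ∎

For the remaining examples we use the usual interpolation of convex objects from their normals. Suppose $V^1,\dots,V^N$ have orthogonal columns of norms $\rho_1<\dots<\rho_N$ respectively, the $G^i$ are positive definite, and
$$\big(h_j-(V^iG^i)_j\big)^T\big(V_j^{i'}-V_j^i\big)\le0\quad\text{for all }i,i',j.\tag{7}$$
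Define $F_j$ by the $N$ inequalities with $b=h_j-(V^iG^i)_j$ and $d=b^TV_j^i$. Then each $(V^i,G^i)$ is stationary, with $\sum_b\nu_b=1$.

**Proof of Theorem 3.** The upper bounds follow from (5). For the lower bounds put
$$\omega:=1-1/\kappa,\qquad\bar\omega:=(1-\omega^2)^{1/2},\qquad N:=\lceil T/\log(1/\omega)\rceil.$$
Then $N\ge(\kappa-1)T\ge\kappa T/2$. Choose $\varrho>1/\omega$ with $\varrho^{N-1}\le e^T$, and let $\rho_i:=\rho_1\varrho^{i-1}$.

In $\mathbb R^{N+1}$ define $f_0:=e_0$ and
$$f_i:=\omega f_{i-1}+\bar\omega e_i,\qquad g_i:=\bar\omega f_{i-1}-\omega e_i\qquad(1\le i\le N).$$
The $g_i$ are orthonormal, like Helmert contrasts. The $f_i$ are unit vectors, and $g_i\perp f_{i'}$ for $i\le i'$. For $i<i'$,
$$f_i^Tf_{i'}=\omega^{i'-i},\qquad f_i^Tg_{i'}=\bar\omega\,\omega^{i'-i-1}.$$
For $q=2$ let
$$\bar U^i:=(f_i,g_i),\qquad\bar H:=\begin{pmatrix}1+\omega^2&\omega\bar\omega\\\omega\bar\omega&\bar\omega^2\end{pmatrix}.$$
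The eigenvalues of $\bar H$ are $1\pm\omega$. For general $q$, take the direct sum of $k:=\lfloor q/2\rfloor$ copies. If $q$ is odd, add one block with the single column $f_i$ and $\bar H=1$. In all cases the ratio of the mean to the smallest eigenvalue of $\bar H$ is $\kappa$.

The inner products above give
$$(\bar U^i\bar H)_j^T\,\bar U_j^{i'}=\bar H_{jj}\,\omega^{i'-i}\qquad(i\le i').$$
Put $V^i:=\rho_i\bar U^i$. For $i<i'$ we obtain
$$D_j(i,i'):=(V^i\bar H)_j^T(V_j^{i'}-V_j^i)=\bar H_{jj}\,\rho_i^2\big((\omega\varrho)^{i'-i}-1\big)>0.$$
Choose $d_0,d_1>0$ such that $D_j(i,i')\ge d_0$ for $i<i'$, and $D_j(i,i')\ge-d_1$ for $i>i'$. Let
$$\gamma_i:=(1+d_1/d_0)^{-i},\qquad G^i:=\gamma_i\bar H.$$
The vectors $V_j^1,\dots,V_j^N$ are linearly independent, so there is $h_j$ with $h_j^TV_j^i=-d_0\gamma_i$ for all $i$. Condition (7) becomes
$$d_0(\gamma_i-\gamma_{i'})\le\gamma_iD_j(i,i').$$
It holds because the left side is at most $d_0\gamma_i$ for $i'>i$, and at most $-d_1\gamma_i$ for $i'<i$.

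Lemma 2 with $\rho_0=2$ yields a normalized design and $N$ admissible values. They satisfy $\kappa_\lambda=\kappa$, and their largest ratio is at most $e^T$. As $\rho_1\to\infty$, the scores converge to the $\bar U^i$, padded by zeros. It thus suffices to bound $\max_i\|(\bar U^i)^T\xi\|_2^2$ from below.

Write $\|(\bar U^i)^T\xi\|_2^2=A_i+B_i$, where $A_i$ comes from the $f$-columns and $B_i$ from the $g$-columns. The $B_i$ are independent $\chi_k^2$ variables, and $A_i\sim\chi^2_{q-k}$ is independent of $B_1,\dots,B_i$. Conditioning on the first $i$ with $B_i\ge x$, we get
$$\mathbb P\big(\max_i(A_i+B_i)\ge x+y\big)\ge\mathbb P(\chi^2_{q-k}\ge y)\,\big(1-\mathbb P(\chi_k^2<x)^N\big).$$
By Chebyshev's inequality, the first factor is at least $(1+\alpha)/2$ for $y=q-k-C_\alpha\sqrt q$.

For the second factor we use the bound of Zhang and Zhou (2020): with universal constants $c,C>0$,
$$\mathbb P(\chi_k^2\ge k+u)\ge c\exp\{-C\min(u,u^2/k)\}\qquad(u>0).$$
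Take $x=k+c'(\sqrt{k\log N}+\log N)$ with a small universal $c'$. Then $\mathbb P(\chi_k^2\ge x)\ge cN^{-1/2}$, so the second factor tends to one as $N\to\infty$, uniformly in $k$. Since $k\ge q/3$, the first assertion follows.

For fixed $q$ and any $\zeta>0$, one may instead take $x=(2-\zeta)\log N$. This gives the second assertion. ∎

### 7.4 Proof for Gaussian designs in Section 5

**Proof of Theorem 4(a).** Write $X_J=X_{-J}\Gamma^0+Z$, where $Z$ is independent of $X_{-J}$. The covariance of a row of $Z$ is at least $I/K$. Let $O:=Z(Z^TZ)^{-1/2}$. Conditioning on $Z$ shows that $O^TX_{-J}\Gamma^0=O_{\mathbb P}(1)$, and that with probability tending to one
$$\|X_{-J}^TO\|_\infty\le2\sqrt{K\log p}.$$
In particular,
$$s_{\min}(O^TX_J)/\sqrt n\ge K^{-1/2}-o_{\mathbb P}(1).$$
Comparing any minimizer in (1) with $\Gamma=0$ gives
$$\tau_\lambda+\lambda\|\hat\Gamma_\lambda\|_1\le\|X_J\|_{\rm nuclear}/\sqrt n\le q\sqrt K+o_{\mathbb P}(1),$$
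where $\tau_\lambda$ is the nuclear norm of the residual divided by $\sqrt n$. If $C_q\ge8q^{3/2}$, then uniformly in $\lambda\ge\lambda_-$,
$$\|O^TX_{-J}\hat\Gamma_\lambda\|_{\rm op}/\sqrt n\le2\sqrt{qK\log p/n}\,\|\hat\Gamma_\lambda\|_1\le\tfrac14K^{-1/2}+o_{\mathbb P}(1).$$
So with probability tending to one, all these $\lambda$ are admissible and $s_{\min}(H_\lambda)\ge K^{-1/2}/2$. Then $\kappa_\lambda\le3K$, and $\log\tau_\lambda$ ranges over an interval of length at most $\log(3K)$. Apply (5) and take $K$ large. For $q=1$ the same argument applies with $\kappa=1$. ∎

**Proof of Theorem 4(b).** Constants $c$ and $C$ in this proof depend only on $q$. Let $N:=\lfloor K^{1/11}\rfloor$.

*Step 1: a fixed design with polynomial conditioning.* Put
$$\Delta:=\delta/N,\qquad\mu:=\Delta^2/1000,\qquad s_i:=1+i\Delta,\qquad\rho_i^2:=1+s_i^2,\qquad z_i:=\tfrac{\sqrt3}2\rho_i.$$
For $q=2$, define in $\mathbb R^2\times\mathbb R^N$
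$$V_1^i:=(s_i,1,0),\qquad V_2^i:=(-\tfrac12,\tfrac12s_i,z_ie_i),$$
$$h_1:=(1,0,0),\qquad h_2:=\Big(0,0,-\sum_i\frac{\mu s_i^2}{4z_i}e_i\Big),$$
$$G^i_{12}=G^i_{21}:=-\mu s_i,\qquad G^i_{22}:=\mu\Delta^2/40,\qquad G^i_{11}:=(1+G^i_{12}/2)/s_i.$$
Then $(V^i)^TV^i=\rho_i^2I$. Also $\det G^i\ge\mu\Delta^2/120-4\mu^2$ and ${\rm trace}(G^i)\le2$, so $G^i$ is positive definite with $s_{\min}(G^i)\ge10^{-6}\Delta^4$.

The left side of (7) is zero for $j=1$. For $j=2$ and $i\ne i'$ it equals
$$-\tfrac\mu4(s_{i'}-s_i)^2+G^i_{22}\big(\rho_i^2-(V_2^i)^TV_2^{i'}\big)\le-\tfrac\mu4\Delta^2+10G^i_{22}=0.$$
For $q>2$, give each further index $j$ a new coordinate direction $e'_j$. Set $V_j^i:=\rho_ie_j'$, $h_j:=e_j'$ and $G^i_{jj}:=1/\rho_i$, with zero off-diagonal entries.

Lemma 2 applies with $\rho_0=2$, a universal $B$ and $\eta=1/(3qB^3)$. Let $(x_J,A)$ be the resulting design, scaled to have unit columns. Let it have $n_0$ rows, and let $A$ have $p_0\le CN$ columns. At $\lambda_i^0:=(4+\rho_i^2)^{-1/2}\ge1/3$ we have solutions
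$$x_J-A\Gamma^i=U^iH^i,\qquad s_{\min}(H^i)\ge c\Delta^4,$$
with optimal values
$$v_i:=\langle U^i,x_J\rangle={\rm trace}(H^i)+\lambda_i^0\|\Gamma^i\|_1\le q.$$
In particular $\|\Gamma^i\|_1\le3q$. The largest ratio of two values $\lambda_i^0$ is at most $1+\delta/4$.

The second column of $U^i$ has weight $\lambda_i^0z_i\ge1/2$ on a coordinate of its own. Its remaining part lies in a fixed space of dimension three. Therefore, as $N\to\infty$,
$$\max_i\|(U^i)^T\xi\|_2\ge\big(\tfrac12-o_{\mathbb P}(1)\big)\sqrt{2\log N}.\tag{8}$$

*Step 2: a Gaussian design.* Let
$$k:=\big\lfloor(\min_i\lambda_i^0/\lambda_-)^2\big\rfloor,\qquad\lambda_i:=\lambda_i^0/\sqrt k.$$
Since $k\to\infty$, all $\lambda_i$ lie in $[\lambda_-,(1+\delta)\lambda_-]$ for large $n$.

Take independent standard Gaussian matrices $Z_1,\dots,Z_k$ of size $n\times n_0$, $E_1,\dots,E_k$ of size $n\times p_0$, and $E_0$ of size $n\times q$. Put $\bar Z:=k^{-1/2}\sum_{l=1}^kZ_l$ and $\bar E:=k^{-1/2}\sum_{l=1}^kE_l$. Define
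$$X_J:=\bar Zx_J+K^{-1/2}E_0.$$
Let $X_{-J}$ consist of the $k$ blocks $Z_lA+K^{-1/2}E_l$, completed by independent standard Gaussian columns. This is possible because $k=O(n/\log p)$ and $p\ge n$. The eigenvalues of $\Sigma$ lie between $1/K$ and $q+p_0+1$, and the latter is at most $K$ for large $K$.

*Step 3: the scores are reproduced.* Fix $i$ and put $W^i:=\bar ZU^i/\sqrt n$. Then $(W^i)^TW^i\to I$ and $\langle W^i,X_J\rangle/\sqrt n\to v_i$ in probability.

The expectations of the entries of $X_{-J}^TW^i/\sqrt n$ are entries of $A^TU^i/\sqrt k$, or zero. So they are at most $\lambda_i$ in absolute value. By Bernstein's inequality, with probability tending to one all entries are within $C\sqrt{\log p/n}$ of their expectations.

For $C_q$ large, $W^i/(1+K^{-1/2})$ is therefore feasible in Lemma 1(i) at $\lambda_i$. By part (a), $\lambda_i$ is admissible. Hence
$$\langle U_{\lambda_i},X_J\rangle/\sqrt n\ge v_i-qK^{-1/2}-o_{\mathbb P}(1).$$

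Now let $\tilde\Gamma$ have the block $\Gamma^i/\sqrt k$ in each of the $k$ positions, and zeros elsewhere. Then $\lambda_i\|\tilde\Gamma\|_1=\lambda_i^0\|\Gamma^i\|_1$ and
$$X_J-X_{-J}\tilde\Gamma=\sqrt n\,W^iH^i+K^{-1/2}(E_0-\bar E\Gamma^i).$$
Since $\|E_0-\bar E\Gamma^i\|_F^2/n\to q+\|\Gamma^i\|_F^2\le C$ in probability, Lemma 1(i) gives
$$\langle U_{\lambda_i},X_J\rangle/\sqrt n\le\langle U_{\lambda_i},W^iH^i\rangle+\lambda_i^0\|\Gamma^i\|_1+CK^{-1/2}+o_{\mathbb P}(1).$$
Combining the two bounds,
$$\|(U_{\lambda_i}-W^i)(H^i)^{1/2}\|_F^2=2\,{\rm trace}(H^i)-2\langle U_{\lambda_i},W^iH^i\rangle+o_{\mathbb P}(1)\le CK^{-1/2}+o_{\mathbb P}(1).$$
It follows that
$$\sum_{i=1}^N\|U_{\lambda_i}-W^i\|_F^2\le C\delta^{-4}N^5K^{-1/2}+o_{\mathbb P}(1).$$
For large $K$, this is at most one with probability tending to one.

Given $X$, the variable $\max_i\|(U_{\lambda_i}-W^i)^T\xi\|_2$ then has second moment at most one. Since $\bar Z^T\bar Z/n\to I$, the conditional joint law of the $(W^i)^T\xi$ converges to that of the $(U^i)^T\xi$. By (8), the squared radius is at least
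$$\big(\tfrac12-o(1)\big)\log N=\big(\tfrac1{22}-o(1)\big)\log K,$$
where $o(1)$ refers to $K\to\infty$. This exceeds $\frac1{25}\log K$ for $K\ge K_0$. ∎
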